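# The Price of Stability in Intrinsically Efficient Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized importance sampling (SNIS) is stable: given the logged states and actions, reward noise moves it very little. Doubly robust (DR) estimators are often more accurate. Kallus and Uehara combined the two advantages, asymptotically and for linear Q-function models. We determine how far this combination can be improved. Require the conditional variance of an estimator to be at most $(1+\varepsilon)^2$ times that of SNIS, with $\varepsilon\le1$. Compare its mean squared error with the best of importance sampling, SNIS, and $K$ DR estimators. At effective sample size $N$ and any fixed horizon, the optimal worst-case excess error has order
$$\min\Big\{\frac1N,\ \frac{\log K}{N^2\varepsilon^2}\Big\}.$$
In particular, no intrinsically efficient estimator is exactly as stable as SNIS. Estimators whose weights ignore the rewards pay $K$ in place of $\log K$. We attain the optimal rate with a new bounded estimator, which is also fully stable and efficient for nonlinear models.

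## 1 Introduction

In off-policy evaluation (OPE), trajectories logged under one policy are used to estimate the value of another. Importance sampling (IS) [2] is unbiased but noisy. Its self-normalized version [3] is a weighted average of the rewards, so it is bounded and does not amplify reward noise. Doubly robust estimators [4, 5] subtract a control variate built from a model of the Q-function. They gain accuracy when the model is good and can lose it otherwise.

Kallus and Uehara [1], building on Tan [6], asked for one estimator with all of these advantages. Their empirical likelihood estimator, EMP, is bounded, stable, and *intrinsically efficient*: asymptotically no worse than IS, SNIS, or DR. Its stability comes from weights that do not depend on the rewards, and this works for linear models. A nonlinear model is first fitted to the rewards, after which only "partial stability" is proved [1, Theorem 3.3]. Moreover, their stability bound is the variance $\sigma^2$ of a single return, whereas SNIS achieves order $\sigma^2/N$.

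We ask how close an intrinsically efficient estimator can come to the actual stability of SNIS, and how the answer depends on the model class. Call an estimator *$\varepsilon$-stable* if its conditional variance never exceeds $(1+\varepsilon)^2$ times that of SNIS. We prove a lower bound on the excess mean squared error (MSE) of every such estimator, and we construct an estimator, ENV, that matches it. See Table 1. ENV can compete with exponentially many models while its guaranteed variance ratio to SNIS tends to one.

**Table 1.** Optimal worst-case excess MSE against $K$ models, for a fixed horizon and $\varepsilon\le1$.

| Estimators | Excess MSE | When it is $o(1/N)$ |
|---|---|---|
| Unrestricted | $\asymp\min\{1/N,\ \log K/N^2\}$ | iff $\log K\ll N$ |
| $\varepsilon$-stable | $\asymp\min\{1/N,\ \log K/(N\varepsilon)^2\}$ | iff $\varepsilon\gg\sqrt{\log K/N}$ |
| $\varepsilon$-stable, weights ignore rewards | $\gtrsim\min\{1/N,\ K/(N\varepsilon)^2\}$ | only if $\varepsilon\gg\sqrt{K/N}$ |
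| Exactly as stable as SNIS | $\asymp1/N$ | never |

These results hold for contextual bandits and, with the step-wise versions of IS and SNIS, for reinforcement learning (RL). We also show that trajectory-wise SNIS cannot be added to the comparison.

Minimax and finite-sample theory for OPE is developed in [7, 8, 9]. The closest results are the oracle inequalities and local lower bounds of Mou, Wainwright and Bartlett [9]. Jeunen and Gupta [10] prove that an optimal additive baseline asymptotically dominates SNIS. These works do not constrain the conditional variance. Range-restricted calibration in survey sampling [11] imposes a constraint like ours, but only on estimators that are linear in the outcomes. The first row of Table 1 reflects the known rate of model aggregation [12, 13]. To our knowledge, the dependence on $\varepsilon$ and the estimator that attains it are new.

## 2 Off-Policy Evaluation and Stability

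We observe $n$ independent trajectories $(x_t,a_t,r_t)_{t=0}^{T-1}$ of a Markov decision process (MDP) under a behavior policy $\pi_b$. The action set is finite and the state includes the time. Given $(x_t,a_t)$, the reward and the next state are drawn independently. Hence the rewards are independent given the collection $\mathcal D$ of all observed states and actions.

After absorbing the discount and rescaling, $r_t\in[0,\rho_t]$ for known $\rho_t>0$ with $\sum_t\rho_t=1$. Both $\pi_b$ and the evaluation policy $\pi_e$ are known, and $\pi_e\ll\pi_b$. Expectations are under $\pi_b$, and $\mathrm E_n$ is the sample average. Put $\omega_{-1}=1$ and
$$\omega_t=\prod_{s\le t}\frac{\pi_e(a_s|x_s)}{\pi_b(a_s|x_s)},\qquad y=\sum_t\omega_tr_t,\qquad \beta_t=\mathrm E[\omega_tr_t].$$
The target is $\beta=\mathrm E[y]=\sum_t\beta_t$.

A *design* consists of the state and action spaces, the two policies, and fixed models $q_1,\dots,q_K$ of the Q-function with values in $[-1,1]$. All the models may be wrong. As in [1], the weights are bounded. For a known $W\ge1$, let $\mathcal P$ be the set of MDPs under which $\max_t\omega_t\le W$ almost surely. The *effective sample size* is $N=n/W$. The letters $c,C$ denote positive universal constants.

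### 2.1 Existing Estimators and Properties

For a function $m$ of the state and action, define the mean-zero control variate
$$g_t[m]=\omega_tm(x_t,a_t)-\omega_{t-1}\sum_a\pi_e(a|x_t)m(x_t,a).$$
For $\mathbf m=(m_t)_t$, the estimator $\mathrm E_n[y-\sum_tg_t[m_t]]$ is unbiased, and we write its variance as $V(\mathbf m)/n$. Step-wise IS, $\hat\beta_{\rm sis}$, takes $m_t=0$. The DR estimator $\hat\beta_{{\rm dr},k}$ takes $m_t=q_k$. Step-wise SNIS is
$$\hat\beta_{\rm snsis}=\sum_{i,t}v_{it}\,r_t^{(i)},\qquad v_{it}=\omega_t^{(i)}\Big/\sum_l\omega_t^{(l)},$$
with $0/0=0$. Trajectory-wise SNIS, $\hat\beta_{\rm snis}$, gives every reward of trajectory $i$ the weight $v_{i,T-1}$. The two coincide when $T=1$.

**Definition 2.1 (Boundedness and stability [1]).** An estimator is *1-bounded* if it takes values in $[0,1]$. It is *stable* if $\operatorname{var}(\hat\beta\mid\mathcal D)\le\sigma^2$ whenever $\operatorname{var}(\sum_tr_t^{(i)}\mid\mathcal D)\le\sigma^2$ for all $i$.

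**Definition 2.2 (Weighting estimator).** A *weighting estimator* is affine in the rewards, with coefficients that depend arbitrarily on $\mathcal D$.

All the estimators displayed above are weighting estimators. So is EMP with fixed basis functions.

### 2.2 Quantitative Properties

**Definition 2.3 ($\varepsilon$-stability).** An estimator is *$\varepsilon$-stable* if, for every MDP in $\mathcal P$, almost surely
$$\operatorname{var}(\hat\beta\mid\mathcal D)\le(1+\varepsilon)^2\operatorname{var}(\hat\beta_{\rm snsis}\mid\mathcal D).$$
The value $\varepsilon=\infty$ means that no constraint is imposed.

**Definition 2.4 (Regret).** The *regret* of an estimator for a given design is
$$\operatorname{Reg}(\hat\beta)=\sup_{\mathcal P}\Big[\operatorname{MSE}(\hat\beta)-\min\big\{\operatorname{MSE}(\hat\beta_{\rm sis}),\ \operatorname{MSE}(\hat\beta_{\rm snsis}),\ \min_k\operatorname{MSE}(\hat\beta_{{\rm dr},k})\big\}\Big].$$

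Regret $o(1/N)$ is the uniform version of intrinsic efficiency. Regret $O(1/N)$ is trivial, because the whole MSE of $\hat\beta_{\rm snsis}$ has that order (Lemma A.1). Averaging over an estimator's internal randomness increases neither its MSE nor its conditional variance, so we consider only deterministic estimators. Our rates are expressed through
$$R(d,\varepsilon)=\min\Big\{\frac1N,\ \frac{d}{N^2(\varepsilon\wedge1)^2}\Big\},\qquad R(d,0)=\frac1N .$$

## 3 Lower Bounds and ENV for Contextual Bandits

We begin with $T=1$ and drop the time index. All proofs are in Appendix A.

### 3.1 Lower Bounds: The Price of Stability

**Theorem 3.1.** *Let $W\ge1$, $N\ge8$, $K\ge2$ and $\varepsilon\in[0,\infty]$.*

*(a) There is a finite design in which every $\varepsilon$-stable estimator has $\operatorname{Reg}(\hat\beta)\ge cR(\log K,\varepsilon)$.*

*(b) There is a finite design in which every $\varepsilon$-stable weighting estimator has $\operatorname{Reg}(\hat\beta)\ge cR(K,\varepsilon)$.*

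*Both statements hold for every horizon $T$, with the same constant.*

The obstruction is an arm that is expected to appear about $\varepsilon^{-2}$ times. With constant probability it is undersampled by a relative amount larger than $\varepsilon$. To reproduce the answers of DR under the different models, an estimator must then give that arm more weight than stability allows. With $K$ models, this can be forced on $\log_2K$ arms at once.

**Remark 3.1.** For $K=2$ and $\varepsilon=0$, the design and the two hard MDPs do not depend on $n$, and a DR estimator is exact in each. So exact SNIS stability also rules out intrinsic efficiency in the pointwise asymptotic sense of [1].

Definition 2.3 compares with SNIS under every pattern of reward noise. One could instead keep the form of Definition 2.1 and only sharpen its constant to that of SNIS. The barrier at $\varepsilon\asymp n^{-1/2}$ remains.

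**Theorem 3.2.** *There is a bandit design with $W=3/2$ and one model for which the following holds. Suppose that $\varepsilon_n=O(n^{-1/2})$ and that, throughout $\mathcal P$,*
$$\operatorname{var}(\hat\beta_n\mid\mathcal D)\le(1+\varepsilon_n)^2\Big(\sum_iv_i^2\Big)\max_i\operatorname{var}(r^{(i)}\mid\mathcal D).$$
*Then $\liminf_n n\operatorname{Reg}(\hat\beta_n)>0$.*

### 3.2 ENV: Attaining the Lower Bound

By Theorem 3.1(b), an optimal estimator must use the rewards to choose among the models. The minimizer of a fitting criterion can react sharply to one reward. The optimal *value*, however, moves no more than the criterion does. We therefore build the estimator from optimal values.

Let $\mathcal M$ consist of $q_1,\dots,q_K$ and the constants in $[0,1]$. For a finitely supported probability measure $p$ on $\mathcal M$, write $g[p]=\int g[m]\,dp(m)$. Split the sample into three folds, indexed modulo 3, whose sizes $n_j$ differ by at most one. Let $\mathbb P_j$ be the average over fold $j$. For $\lambda>0$, define
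$$L_j(p)=\mathbb P_{j+1}\Big[\tfrac12g[p]^2+\tfrac12\int g[m]^2\,dp(m)-2y\,g[p]\Big],\tag{1}$$
$$\Phi_j=\max_p\big\{\mathbb P_j\,g[p]-\lambda L_j(p)\big\}.\tag{2}$$
We call $\Phi_j$ the *envelope*. Its objective is concave in $p$. Merging the atoms on constants into one atom at their mean cannot lower the objective, so the maximum is attained on a compact finite-dimensional set.

Let $\bar\Phi_j$ be the expectation of $\Phi_j$ when the actions in fold $j$ are redrawn independently from $\pi_b$, with everything else fixed. This is a function of the data, because $\Phi_j$ uses no reward from fold $j$. Take $\lambda=\varepsilon/(48W)$ and set
$$\tilde\beta=\mathrm E_n[y]-\sum_j\frac{n_j}n(\Phi_j-\bar\Phi_j).$$
With $\Omega=\mathrm E_n[\omega]$, the estimator $\hat\beta_{\rm env}$ is given by the first of these rules that applies.

1. If $\Omega<1/2$, return $0$.
2. If $\Omega>1+\varepsilon/3$ or $N\varepsilon^2\le\log K$, return $\hat\beta_{\rm snsis}$.
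3. Return $\tilde\beta$ truncated to $[0,1]$.

**Theorem 3.3.** *Let $N\ge8$, $K\ge2$ and $\varepsilon\in[0,1]$. In every bandit design, $\hat\beta_{\rm env}$ is 1-bounded, stable and $\varepsilon$-stable, and $\operatorname{Reg}(\hat\beta_{\rm env})\le CR(\log K,\varepsilon)$.*

For $\varepsilon>1$, use the estimator with $\varepsilon=1$. Thus Theorem 3.1(a) is sharp simultaneously in $n$, $W$, $K$ and $\varepsilon$.

**Remark 3.2 (Why center the envelope).** The maximum in (2) overfits fold $j$. Heuristically, the resulting bias has order $\log K/(N\varepsilon)$, which is negligible only if $\varepsilon\gg\log K/\sqrt N$. Subtracting $\bar\Phi_j$ removes the bias exactly. Only the variance of a maximum remains, and this gives the threshold $\sqrt{\log K/N}$.

**Remark 3.3 (Origin of the ingredients).** Criterion (1) is Q-aggregation [12, 13]. Lipschitz extensions defined by optimal values are used in differential privacy [14]. Cyclic three-way splitting for control variates is due to Avramidis and Wilson [15]. Using the variance of a maximum to replace a logarithm by its square root was suggested by the Arora–Rao–Vazirani theorem [16], as proved in [17].

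## 4 ENV and Its Limits for Reinforcement Learning

### 4.1 ENV for RL

Whole trajectories cannot be redrawn, because the dynamics are unknown. We instead center one step at a time. Define $L_{jt}$ and $\Phi_{jt}$ by (1) and (2) with $g_t$ in place of $g$. Obtain $\bar\Phi_{jt}$ by redrawing only the time-$t$ actions in fold $j$. This is possible because $\Phi_{jt}$ uses nothing later from that fold. Set
$$\tilde\beta=\mathrm E_n[y]-\sum_j\frac{n_j}n\sum_t(\Phi_{jt}-\bar\Phi_{jt}),\qquad\lambda=\frac{\varepsilon}{48TW}.\tag{3}$$
With $\Omega_t=\mathrm E_n[\omega_t]$, apply the same three rules, using $\min_t\Omega_t$ in rule 1 and $\max_t\Omega_t$ in rule 2.

**Theorem 4.1.** *Let $N\ge8T$, $K\ge2$ and $\varepsilon\in[0,1]$. In every design, $\hat\beta_{\rm env}$ is 1-bounded, stable and $\varepsilon$-stable, and*
$$\operatorname{Reg}(\hat\beta_{\rm env})\le CT^3R(\log K,\varepsilon).$$
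*Moreover, for almost every $\mathcal D$ and any two reward arrays $r,r'$,*
$$|\hat\beta_{\rm env}(r)-\hat\beta_{\rm env}(r')|\le(1+\varepsilon)\sum_{i,t}v_{it}\,|r_t^{(i)}-r_t'^{(i)}|.\tag{4}$$

Inequality (4) also covers adversarial changes: no reward can have more than $1+\varepsilon$ times its influence on step-wise SNIS. The theorem also removes the restriction to linear models in [1].

**Corollary 4.1.** *Let $q(x,a;\tau)\in[-1,1]$ be continuous in a parameter $\tau$ that ranges over a compact metric space. There is an estimator that is 1-bounded, stable and $n^{-1/4}$-stable for all $n\ge8TW$, and that satisfies, for each MDP in $\mathcal P$,*
$$\operatorname{MSE}(\hat\beta)\le\min\Big\{\operatorname{MSE}(\hat\beta_{\rm sis}),\ \operatorname{MSE}(\hat\beta_{\rm snsis}),\ \inf_\tau V(q(\cdot;\tau))/n\Big\}+o(1/n).$$

If the model is correct, the last term of the minimum is the variance of DR with the true Q-function. This is local efficiency in the sense of [1], which refers to the efficiency bound that does not exploit the Markov property [18].

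### 4.2 Trajectory-Wise SNIS

The definition of intrinsic efficiency in [1] also lists the trajectory-wise estimators. Step-wise weighting is known not to dominate trajectory-wise weighting [19]. The next result shows that no estimator can close this gap while keeping anything near the stability of step-wise SNIS.

**Theorem 4.2.** *Let $T=2$, $\rho_0=\rho_1=1/2$, $N\ge1$ and $1+\varepsilon\le W/2$. There is a finite design in which every $\varepsilon$-stable estimator satisfies*
$$\sup_{\mathcal P}\big[\operatorname{MSE}(\hat\beta)-\operatorname{MSE}(\hat\beta_{\rm snis})\big]\ge c/N-e^{-N}.$$

So even a conditional variance inflated by $W^2/4$ is not enough.

**Remark 4.1.** The same design limits the claims of [1, Theorems 4.2 and 4.3]. In it, $\omega_0=1$, and $\omega_1\in\{0,W\}$ is independent of $x_0$. Let $r_0=\eta(x_0)$ be uniform on $\{0,1/2\}$, let $r_1=1/2-\eta(x_0)$, and take a constant Q-function model. The control variates of [1] then use constants $m_t$, for which
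$$V(\mathbf m)=(W-1)\,\mathrm E[(1/2-\eta-m_1)^2]\ge(W-1)/16 .$$
Trajectory-wise SNIS has MSE at most $e^{-N}$. Those theorems therefore cannot include it, and their proofs treat only the comparators of Definition 2.4.

## 5 Conclusion and Discussion

Keeping the conditional variance within $(1+\varepsilon)^2$ of SNIS multiplies the optimal regret by $\varepsilon^{-2}$, until the regret reaches the order of the whole error of SNIS. Weights that ignore the rewards have an exponentially worse dependence on the number of models. A centered envelope attains the optimal rate for arbitrary models.

The bounds match up to universal constants for bandits and up to $T^3$ for RL. We have not determined the optimal dependence on $T$, and for weighting estimators we prove only a lower bound. ENV needs the bound $W$. Its centering term is an exponentially long finite sum that would be simulated in practice, whereas our guarantees concern the exact sum.

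## Appendix A: Proofs

For random variables, $\|\cdot\|_k$ is the $L^k$ norm and $\|\cdot\|=\|\cdot\|_2$. We use two standard inequalities [20].

- **Efron–Stein.** If $X$ is a function of independent variables, and $X_i$ is any function of all but the $i$th, then $\operatorname{var}X\le\sum_i\mathrm E(X-X_i)^2$.
- **Bernstein.** If $|X|\le b$, then with probability at least $1-2e^{-x}$ the mean of $s$ independent copies is within $C(\|X\|\sqrt{x/s}+bx/s)$ of $\mathrm EX$.

### Proof of Theorem 3.1

**The design.** Fix an integer $1\le d\le N/8$ and a number $4\le\mu\le N/(2d)$, both chosen below. Put $\alpha=\mu/N$. At time $0$ there is one state and there are arms $0,\dots,d+1$. Set
$$\pi_e(0)=0,\qquad\pi_e(j)=\alpha\quad(1\le j\le d),\qquad\pi_e(d+1)=1-d\alpha .$$
Let $\pi_b(j)=\pi_e(j)/W$ for $j\ge1$ and $\pi_b(0)=1-1/W$. At later times the state records $a_0$ and the two policies agree. Thus $\omega_t=W\mathbf 1\{a_0\ne0\}$.

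For $\theta\in\{0,1\}^d$, let $P_\theta$ have rewards $r_t=\rho_t\theta_{a_0}$, where $\theta_0=\theta_{d+1}=0$. Its value is $\beta(\theta)=\alpha\sum_j\theta_j$. This MDP is deterministic, so DR with its true Q-function $q_\theta$ has zero error. Whenever $q_\theta$ is among the models, the regret is therefore at least the MSE under $P_\theta$.

The law of $\mathcal D$ does not depend on the rewards. Fix a value of $\mathcal D$ with positive probability. Let $N_j$ count arm $j$, let $N_+=\sum_{j\ge1}N_j$, and let $F(\theta)$ be the estimate under $P_\theta$.

**Stability limits the effect of one arm.** We claim that changing $\theta_j$ from $0$ to $1$ increases $F$ by at most
$$s_j=(1+\varepsilon)N_j/N_+,$$
where $s_j=0$ if $N_j=0$, even for $\varepsilon=\infty$. Only the case $N_j>0$, $\varepsilon<\infty$ needs proof.

Change the rewards of arm $j$ one time step at a time. At step $t$, interpolate by making these rewards $\rho_t$ times independent Bernoulli$(u)$ variables, with all other rewards deterministic. Let $S$ be the number of successes. Then
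$$\operatorname{var}(\hat\beta_{\rm snsis}\mid\mathcal D)=\rho_t^2N_ju(1-u)/N_+^2,\qquad\operatorname{var}(S\mid\mathcal D)=N_ju(1-u).$$
By Cauchy–Schwarz and $\varepsilon$-stability,
$$\frac{d}{du}\mathrm E_u[\hat\beta\mid\mathcal D]=\frac{\operatorname{cov}(\hat\beta,S\mid\mathcal D)}{u(1-u)}\le\rho_ts_j .$$
Integrating over $u\in(0,1)$ and summing over $t$ proves the claim.

**Averaging over $\theta$.** For (a), require $d\le d_0:=\lfloor\log_2K\rfloor$. Take all the $q_\theta$ as models, with repetitions to make $K$ in total, and draw $\theta$ uniformly. The functions $2\theta_j-1$ are orthonormal. By the claim, the coefficient of $\beta(\theta)-F(\theta)$ on $2\theta_j-1$ is at least $(\alpha-s_j)/2$. Bessel's inequality, followed by averaging over $\mathcal D$, gives
$$\operatorname{Reg}(\hat\beta)\ge\frac14\sum_{j=1}^d\mathrm E(\alpha-s_j)_+^2.\tag{5}$$

For (b), we use that the risk of an affine estimator depends on only two moments of the prior, as in [21]. Let $\ell=\lfloor\log_2K\rfloor$ and require $d\le d_0:=2^\ell-1$. Note that $d_0\ge K/4$. Choose distinct nonzero $e_1,\dots,e_d\in\mathbb F_2^\ell$, and set $\theta_j=\langle e_j,U\rangle$ with $U$ uniform on $\mathbb F_2^\ell$. This needs at most $K$ models, and the functions $2\theta_j-1$ are still centered and orthonormal. Since $F$ is affine with $j$th slope at most $s_j$, (5) holds again.

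**A binomial estimate.** We show that
$$\mathrm E(\alpha-s_j)_+^2\ge c\mu/N^2\qquad\text{if }\mu=4\text{ or }\varepsilon^2\mu\le2^{-10}.\tag{6}$$
If $\mu=4$, then $\Pr(N_j=0)=(1-4/n)^n\ge2^{-8}$ and $\alpha^2=4\mu/N^2$, which suffices.

Otherwise, condition on a value of $N_+$ in $[N/2,2N]$. By Chebyshev's inequality this range has probability at least $1-4/N\ge1/2$. The centered binomial $X=\alpha N_+-N_j$ has variance $\nu=N_+\alpha(1-\alpha)\ge\mu/4\ge1$. Its fourth moment is at most $3\nu^2+\nu\le4\nu^2$. Hölder's inequality gives $\mathrm E|X|\ge\sqrt\nu/2$, and hence $\mathrm EX_+\ge\sqrt\mu/8$. Also,
$$N_+(\alpha-s_j)_+=\big((1+\varepsilon)X-\varepsilon\alpha N_+\big)_+\ge X_+-2\varepsilon\mu\ge X_+-\sqrt\mu/16 .$$
So the conditional mean of $(\alpha-s_j)_+$ is at least $\sqrt\mu/(32N)$. Jensen's inequality proves (6).

**Choice of parameters.** Take
$$d=\min\{d_0,\lfloor N/8\rfloor\},\qquad\mu=\min\big\{N/(2d),\ \max(4,\,2^{-10}\varepsilon^{-2})\big\}.$$
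By (5) and (6), the regret is at least $cd\mu/N^2$. If $d=\lfloor N/8\rfloor$, then $d\mu\ge N/4$. Otherwise $d\mu\ge c\min\{N,\ d_0/(\varepsilon\wedge1)^2\}$. In both cases the regret is at least $cR(d_0,\varepsilon)$. ∎

### Proof of Theorem 3.2

The contexts are the positive integers. There are two actions, with $\pi_b=(1/2,1/2)$ and $\pi_e=(1/4,3/4)$. The model is $q=\omega/2$. Draw contexts uniformly from $\{1,\dots,n^2\}$. They are distinct with probability at least $1/2$, independently of the actions.

Fix $\mathcal D$ with distinct contexts, and let $f(r)$ be the estimate as a function of $r\in[0,1]^n$. Every product law of the rewards is then realized by some MDP. Fix $r$ and values $r_i'\ne r_i$. Independently for each $i$, replace $r_i$ by $r_i'$ with probability $\delta/(r_i'-r_i)^2$. Each reward has variance at most $\delta$. Expanding the variance of $f$ to first order as $\delta\to0$ gives
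$$\sum_i\Big(\frac{f(r_1,\dots,r_i',\dots,r_n)-f(r)}{r_i'-r_i}\Big)^2\le(1+\varepsilon_n)^2|v|^2,$$
where $|\cdot|$ is the Euclidean norm. So $f$ is Lipschitz, and $|\nabla f|\le(1+\varepsilon_n)|v|$ almost everywhere. This also bounds its Lipschitz constant on the cube.

The vector $\mathbf q=(\omega^{(i)}/2)_i$ is proportional to $v$. Therefore
$$f(\mathbf q)-f(0)\le(1+\varepsilon_n)|v||\mathbf q|=(1+\varepsilon_n)S_n,\qquad S_n=\langle v,\mathbf q\rangle .$$
When $r\equiv0$, IS is exact. When $r=q$, DR is exact and $\beta=5/8$. On this $\mathcal D$, the absolute errors of $f$ under the two MDPs sum to at least $(5/8-(1+\varepsilon_n)S_n)_+$. By the delta method, $\sqrt n(S_n-5/8)$ has a nondegenerate normal limit. Since $\sqrt n\,\varepsilon_n$ is bounded, the sum of errors exceeds $n^{-1/2}$ with probability bounded away from zero. ∎

### Proof of Theorems 3.3 and 4.1

Theorem 3.3 is the case $T=1$ of Theorem 4.1. We need two lemmas. Let $\mathbf b$ be the sequence of constants $b_t=\sum_{s\ge t}\beta_s\in[0,1]$.

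**Lemma A.1.** *If $N\ge1$, then $\|\Omega_t-1\|_4$ and $\|\hat\beta_{\rm snsis}-\beta\|_4$ are at most $CN^{-1/2}$, and $\operatorname{MSE}(\hat\beta_{\rm snsis})\ge V(\mathbf b)/n-C/N^2$.*

*Proof.* Put $\Delta_t=\Omega_t-1$, $A_t=\mathrm E_n[\omega_t(r_t-\beta_t)]$ and $e_t=\sum_iv_{it}r_t^{(i)}-\beta_t$. Then $|e_t|\le\rho_t$ and $A_t=e_t(1+\Delta_t)$, including when $\Omega_t=0$.

The variables $\omega_t-1$ and $\omega_t(r_t-\beta_t)/\rho_t$ are centered. Since $\mathrm E\omega_t=1$ and $\omega_t\le W$, their $k$th absolute moments are at most $2W^{k-1}$. Hence $\|\Delta_t\|_4\le CN^{-1/2}$ and $\|A_t\|_4\le C\rho_tN^{-1/2}$. From $|e_t|\le|A_t|+\rho_t|\Delta_t|$ we get $\|e_t\|_4\le C\rho_tN^{-1/2}$. Summing over $t$ completes the norm bounds.

Let $A=\sum_tA_t$. Since $y-\sum_tg_t[b_t]=\beta+\sum_t\omega_t(r_t-\beta_t)$, we have $\mathrm EA^2=V(\mathbf b)/n$. The identity $e_t=A_t-A_t\Delta_t+e_t\Delta_t^2$ gives
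$$\mathrm E\Big(\sum_te_t\Big)^2\ge\mathrm EA^2-2\sum_t\mathrm E[AA_t\Delta_t]+2\sum_t\mathrm E[Ae_t\Delta_t^2].$$
The expected product of three centered sample means is $n^{-2}$ times the expected product of their summands. By Hölder's inequality, each expectation inside the two sums is thus at most $C\rho_t/N^2$ in absolute value. ∎

**Lemma A.2.** *Let $n\ge8$, $K\ge2$ and $0<\lambda\le1/W$. Then $\tilde\beta$ is unbiased, and for every $\mathbf m\in\mathcal M^T$,*
$$\operatorname{var}\tilde\beta\le\frac{V(\mathbf m)}n+\frac{CT\log K}{\lambda^2n^2}.$$

*Proof.* **Step 1: orthogonal decomposition.** Put $h_{jt}=n_j(\Phi_{jt}-\bar\Phi_{jt})$ and
$$E_j=n_j(\mathbb P_jy-\beta)-\sum_th_{jt},$$
so that $n(\tilde\beta-\beta)=\sum_jE_j$. Let $\mathcal G_{jt}$ be generated by the other two folds and by the histories in fold $j$ up to and including $x_t$. By construction, $\bar\Phi_{jt}=\mathrm E[\Phi_{jt}\mid\mathcal G_{jt}]$. Hence $E_j$ has mean zero given the other folds, which proves unbiasedness. Since $E_{j+1}$ does not involve fold $j$, we have $\mathrm E[E_jE_{j+1}]=0$. With three folds, this covers every pair.

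For one trajectory, let $\mathcal F_t$ be the history up to and including $x_t$, and set
$$z_t=\mathrm E[y\mid\mathcal F_t,a_t]-\mathrm E[y\mid\mathcal F_t].$$
Then $|z_t|\le W$, because $0\le y\le W$. Put $Z_{jt}=n_j\mathbb P_jz_t$. The $h_{jt}$ are martingale differences in $t$. Each is determined by $\mathcal G_{jt}$ and the time-$t$ actions of fold $j$, so $\mathrm E[h_{jt}\,n_j\mathbb P_jy]=\mathrm E[h_{jt}Z_{jt}]$. With $V_0=\operatorname{var}y-\sum_t\|z_t\|^2$, it follows that
$$\mathrm EE_j^2=n_jV_0+\sum_t\mathrm E(h_{jt}-Z_{jt})^2 .$$
The same computation for one trajectory gives $V(\mathbf m)=V_0+\sum_t\|g_t[m_t]-z_t\|^2$.

Now fix $j$ and $t$, drop these indices where possible, and write $g^*=g[m_t]$. It remains to prove
$$\mathrm E(h-Z)^2\le n_j\|g^*-z\|^2+C\lambda^{-2}\log K.\tag{7}$$

**Step 2: the variance of the maximum.** Let
$$\Psi=n_j\Phi=\max_p\Big\{\sum_{i\in\text{fold }j}g^{(i)}[p]-\lambda n_jL(p)\Big\}.$$
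Let $\Psi_i$ be the same maximum with the $i$th summand deleted. Let $\hat p$ and $\hat p_i$ be measurable maximizers, with $\hat p_i$ not depending on trajectory $i$.

The left side of (7) equals $\mathrm E\operatorname{var}(\Psi-Z\mid\mathcal G)$. It can only increase if we condition on the other folds alone. Efron–Stein then gives
$$\mathrm E(h-Z)^2\le\sum_i\mathrm E(\Psi-\Psi_i-z^{(i)})^2 .$$
Evaluating each objective at the maximizer of the other shows that
$$g^{(i)}[\hat p_i]\le\Psi-\Psi_i\le g^{(i)}[\hat p].$$
All three numbers lie in $[-2W,2W]$, where $x\mapsto(x-z^{(i)})^2$ is $6W$-Lipschitz. Therefore
$$(\Psi-\Psi_i-z^{(i)})^2\le(g^{(i)}[\hat p]-z^{(i)})^2+6W\big(g^{(i)}[\hat p]-g^{(i)}[\hat p_i]\big).$$
By independence, $\mathrm Eg^{(i)}[\hat p_i]=0$. Also $\mathrm Eg^*=0$. Write $u_m=g[m]-g^*$ and $\hat u=\int u_m\,d\hat p(m)$. Summing over $i$ yields
$$\mathrm E(h-Z)^2\le n_j\|g^*-z\|^2+n_j\,\mathrm E\Gamma,\qquad\Gamma=\mathbb P_j\big[\hat u^2+2(g^*-z)\hat u+6W\hat u\big].\tag{8}$$

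**Step 3: optimality of $\hat p$.** Let $p^*$ be the point mass at $m_t$. Expanding (1),
$$L(\hat p)-L(p^*)=\mathbb P_{j+1}\Big[\tfrac12\hat u^2+\tfrac12\int u_m^2\,d\hat p+2(g^*-y)\hat u\Big].$$
Along the segment from $\hat p$ to $p^*$, the function $L(p)-\lambda^{-1}\mathbb P_jg[p]$ is quadratic with leading coefficient $\frac12\mathbb P_{j+1}\hat u^2$. It is minimized at $\hat p$, so its value at $p^*$ is larger by at least that coefficient. That is,
$$\Gamma':=\mathbb P_{j+1}\Big[\hat u^2+\tfrac12\int u_m^2\,d\hat p+2(g^*-y)\hat u\Big]-\lambda^{-1}\mathbb P_j\hat u\le0 .$$

Let $\mathbb P$ denote expectation over a fresh trajectory. For every $m$, we have $\mathbb Pu_m=0$ and $\mathbb P[yu_m]=\mathbb P[zu_m]$. Separating the population and centered parts of $\Gamma-\Gamma'$ thus gives
$$\Gamma\le\Gamma-\Gamma'=\int\Big\{(\mathbb P_j-\mathbb P)[u_m\varphi]-(\mathbb P_{j+1}-\mathbb P)[u_m\varphi_m]-\tfrac12\|u_m\|^2\Big\}\,d\hat p(m),\tag{9}$$
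where
$$\varphi=\hat u+2(g^*-z)+6W+\lambda^{-1},\qquad\varphi_m=\hat u+2(g^*-y)+\tfrac12u_m .$$

**Step 4: concentration.** Consider the fixed family
$$\mathcal A=\Big\{1,\ \frac yW,\ \frac zW,\ \frac{g[1]}{2W},\ \frac{g[q_1]}{2W},\dots,\frac{g[q_K]}{2W}\Big\}$$
of functions bounded by one. Both $\varphi$ and $\varphi_m$ are linear combinations of its members. The coefficients are random, but their absolute values sum to at most $C(W+\lambda^{-1})\le C/\lambda$.

Let the constant $m_\circ$ minimize $\|u_m\|$ over $m\in[0,1]$. Let $\mathcal U=\{u_{q_1},\dots,u_{q_K},u_{m_\circ},g[1]\}$, whose members are bounded by $4W$. Each fold has at least $n/4$ trajectories. With a suitable constant $C$ from Bernstein's inequality, let $\xi\ge0$ be the smallest number such that
$$|(\mathbb P_l-\mathbb P)[ua]|\le C\big(\|u\|\sqrt{\xi/n}+W\xi/n\big)\tag{10}$$
for all $u\in\mathcal U$, $a\in\mathcal A$ and $l\in\{j,j+1\}$. A union bound gives $\Pr(\xi>x)\le4(K+2)(K+4)e^{-x}$, so $\mathrm E\xi\le C\log K$.

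For any constant $m\in[0,1]$, we have $u_m=u_{m_\circ}+(m-m_\circ)g[1]$. The two terms have norms at most $\|u_m\|$ and $2\|u_m\|$. Hence, after enlarging $C$, (10) holds for $u=u_m$ for every $m\in\mathcal M$. Substituting into (9) and using $W\le1/\lambda$,
$$\Gamma\le\sup_{x\ge0}\Big\{\frac C\lambda\Big(x\sqrt{\xi/n}+\frac{W\xi}n\Big)-\frac{x^2}2\Big\}\le\frac{C\xi}{\lambda^2n}.$$
Together with (8), this proves (7). ∎

We now prove Theorem 4.1.

**Boundedness and stability.** Each rule returns a value in $[0,1]$, and which rule applies depends only on $\mathcal D$. Inequality (4) is immediate under rules 1 and 2.

Under rule 3, change one reward $r_s^{(i)}$ in fold $j+1$ by $\delta$. For each $t$, the criterion $L_{jt}(p)$ changes by at most $4W\omega_s^{(i)}|\delta|/n_{j+1}$, uniformly in $p$. Each of $\Phi_{jt}$ and $\bar\Phi_{jt}$ changes by at most $\lambda$ times this amount. The other envelopes do not change. Since $n_j\le2n_{j+1}$, the change in $\tilde\beta$ is at most
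$$(1+16TW\lambda)\frac{\omega_s^{(i)}|\delta|}n=(1+\varepsilon/3)\,\Omega_sv_{is}|\delta|\le(1+\varepsilon/3)^2v_{is}|\delta|\le(1+\varepsilon)v_{is}|\delta| .$$
Truncation preserves this bound, which proves (4).

Apply Efron–Stein given $\mathcal D$, replacing one reward at a time by its conditional mean. By (4),
$$\operatorname{var}(\hat\beta_{\rm env}\mid\mathcal D)\le(1+\varepsilon)^2\sum_{i,t}v_{it}^2\operatorname{var}(r_t^{(i)}\mid\mathcal D)=(1+\varepsilon)^2\operatorname{var}(\hat\beta_{\rm snsis}\mid\mathcal D).$$
This is $\varepsilon$-stability.

If every return has conditional variance at most $\sigma^2$, then so does every reward. Under rule 1 the estimator is constant. Otherwise $v_{it}\le2/N$, so $\sum_{i,t}v_{it}^2\le2T/N$. The conditional variance is then at most $8T\sigma^2/N\le\sigma^2$, which is stability.

**Regret.** By Lemma A.1 and Markov's inequality, rule 1 applies with probability at most $CT/N^2$. Its squared error is at most one. If $N\varepsilon^2\le\log K$, the MSE is therefore at most $C/N+CT/N^2\le C/N=CR(\log K,\varepsilon)$.

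Suppose instead that $N\varepsilon^2>\log K$. Rule 2 contributes at most
$$9\varepsilon^{-2}\sum_t\mathrm E\big[(\hat\beta_{\rm snsis}-\beta)^2(\Omega_t-1)^2\big]\le\frac{CT}{N^2\varepsilon^2}.$$
Rule 3 contributes at most $\operatorname{var}\tilde\beta$, since $\beta\in[0,1]$. Lemma A.2, with the value of $\lambda$ in (3), now gives
$$\operatorname{MSE}(\hat\beta_{\rm env})\le\min_{\mathbf m\in\mathcal M^T}\frac{V(\mathbf m)}n+\frac{CT^3\log K}{N^2\varepsilon^2}.$$
The choices $m_t=0$ and $m_t=q_k$ give the exact MSEs of step-wise IS and DR. The choice $\mathbf m=\mathbf b$ covers step-wise SNIS, by Lemma A.1. ∎

### Proof of Corollary 4.1

Take a dense sequence $\tau_1,\tau_2,\dots$. Apply Theorem 4.1 with $K=n$, $q_k=q(\cdot;\tau_k)$ and $\varepsilon=n^{-1/4}$. The regret is $O(n^{-3/2}\log n)$. By dominated convergence, $V(q(\cdot;\tau))$ is continuous in $\tau$. Hence $\min_{k\le n}V(q_k)\to\inf_\tau V(q(\cdot;\tau))$. ∎

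### Proof of Theorem 4.2

Let $x_0$ be uniform on $\{1,\dots,n^2\}$, and let $x_1$ record $x_0$. The policies agree at time $0$. At time $1$, $\pi_e$ always takes action $1$, and $\pi_b$ takes it with probability $1/W$. Call a trajectory *matched* if $a_1=1$, and let $N_+$ count the matched trajectories. Then $v_{i0}=1/n$ for all $i$, and $v_{i1}=0$ for unmatched $i$.

For $\theta\in[1/4,1/2]$ and a function $\eta$ with values in $[0,1/4]$, set
$$r_0=\eta(x_0),\qquad r_1=\theta-\eta(x_0).$$
Every return equals $\theta=\beta$. Trajectory-wise SNIS is exact unless $N_+=0$, so its MSE is at most $(1-1/W)^n\le e^{-N}$.

Fix $\mathcal D$ with distinct initial states and $N_+\le3N/2$. These two events are independent and have probabilities at least $1/2$ and $1/3$. Every observed reward now belongs to a different state. Apply $\varepsilon$-stability to MDPs in which one reward takes two values and all others are deterministic. This shows that the estimator is $(1+\varepsilon)v_{it}$-Lipschitz in each $r_t^{(i)}$.

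Write the estimate as $F(\theta,\eta_1,\dots,\eta_n)$, where $\eta_i=\eta(x_0^{(i)})$. Let $\partial$ be the derivative in the direction that raises $\theta$ and all matched $\eta_i$ at unit speed. This motion changes only the matched rewards $r_0$ and the unmatched rewards $r_1$, and the latter have weight zero. Hence, almost everywhere,
$$|\partial F|\le(1+\varepsilon)N_+/n\le3/4 .$$

We finish with the van Trees argument [22]. Give $\theta$ and the values of $\eta$ independent priors with squared-cosine densities that vanish at the ends of their intervals. Each has the same finite Fisher information $I$, a universal constant. Let $p$ be the joint density. Integration by parts and Cauchy–Schwarz give
$$\frac14\le\mathrm E_p[\partial(\theta-F)]=-\mathrm E_p[(\theta-F)\,\partial\log p]\le\sqrt{\mathrm E_p(\theta-F)^2}\,\sqrt{(N_++1)I}.$$
So the Bayes risk is at least $c/N$ on an event of $\mathcal D$ that has probability at least $1/6$. The law of $\mathcal D$ does not depend on $(\theta,\eta)$. Therefore some MDP in this family has $\operatorname{MSE}(\hat\beta)\ge c/N$. ∎
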